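# Sharp limits on learning bosonic displacement channels with classical light

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical light needs exponentially many uses of a random displacement channel to resolve fine features of the displacement distribution. The cost of learning one prescribed Fourier component was recently determined. What is the cost of the whole band $|\beta|\le\beta_0$? For a single mode and distributions of root-mean-square width at most $R\gg\beta_0$, we show that it is $\Theta\big(\beta_0e^{2\beta_0^2}\epsilon^{-2}\ln[R/(\beta_0\delta)]\big)$, where $\epsilon$ is the error and $\delta$ the failure probability. The lower bound allows feedback, quantum memory and repeated passes, and one fixed single-copy receiver attains it. For $n$ modes we find the exact exponential rate of receivers that measure subexponentially many outputs at a time. It lies strictly between the single-frequency and homodyne rates and has a phase transition at $\beta_0^2=3n/8$. Unrestricted collective measurements recover the single-frequency rate. Quantum memory therefore gives an exponential advantage even when the probes are classical and the displacements commute.

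## I. INTRODUCTION

A quantum advantage in learning is a comparison with the best strategy that lacks some resource, so its size is known only when that strategy is understood. Exponential advantages from entanglement and memory are well established for qubits [1,2]. For bosonic systems, Oh et al. [3] proved one for channels that randomly displace both quadratures of many modes, and it has been observed optically [4]. Related separations arise from squeezing and from qubit control [5,6].

Baiju et al. [7] showed that one quadrature of one mode is enough. They consider the reconstruction of the characteristic function $\lambda(\beta)$ over $|\beta|\le\beta_0$. At fixed confidence, their Theorem 1 states that parallel classical probes require

$$
N\gtrsim\epsilon^{-2}\exp\!\Big[\frac{\beta_0^2}{\sigma_\beta^2}\Big(1-\frac1{\sqrt{1+4\sigma_\beta^2}}\Big)\Big]\tag{1}
$$

channel uses, where $1/(2\sigma_\beta)$ is the width of the hard distributions. The exponent is below $2\beta_0^2$, whereas their vacuum homodyne estimator has exponent $4\beta_0^2$.

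Polloreno and Smith [8] closed this gap for *one frequency fixed in advance*. With vacuum probes and fixed confidence, their Eq. (14) gives $N\asymp\epsilon^{-2}(1+\beta_0)e^{2\beta_0^2}$. To our knowledge, this is also the best available lower bound for the band. Their receiver is tuned to the chosen frequency, however, and receivers for different frequencies need not be compatible. How much harder is it to learn all frequencies at once?

Here we answer this question. For one mode, we raise the lower bound by a factor that grows without limit with the width, and we match the result up to a universal constant. For many modes and limited quantum memory, we raise it by an exponential factor and match the new exponent.

## II. LEARNING WITH CLASSICAL PROBES

### A. Channel Model and Reconstruction Task

We use the units of Ref. [7], in which $[\hat x,\hat p]=2i$ and the vacuum variance is one. On $n$ modes,

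$$
\Lambda(\rho)=\int_{\mathbb R^n}p(dx)\,U_x\rho U_x^\dagger,\qquad U_x=e^{-ix\cdot\hat p/2},\qquad \lambda(\beta)=\mathbb E\,e^{2i\beta\cdot X},
$$

where $X\sim p$. Let $\mathcal P_R$ be the set of distributions with $\mathbb E(e\cdot X)^2\le R^2$ for every unit vector $e$.

*Reconstruction task:* Output a function $\tilde\lambda$ such that, for every $p\in\mathcal P_R$,

$$
\Pr\Big[\sup_{|\beta|\le\beta_0}|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon\Big]\ge1-\delta .
$$

For $n=1$ this is the task of Ref. [7] with the width made explicit. The proof of Eq. (1) applies when $R\ge1/(2\sigma_\beta)$.

*Classical-probe protocols:* The $N$ channel uses are interleaved with quantum operations on the probe and a memory, and an arbitrary measurement follows. The only restriction is that, for every $p$, the joint state entering each use has the form

$$
\int\mu(d\alpha)\,|\alpha\rangle\langle\alpha|\otimes\tau_\alpha,\qquad\mu\ge0,\tag{2}
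$$

with $|\alpha\rangle$ coherent and $\tau_\alpha$ any memory state. This includes the parallel protocols of Ref. [7], feedback, arbitrarily bright probes and repeated passes of one beam. We write $N_{\rm cl}$ for the least $N$ that solves the task.

*$k$-copy protocols:* The uses are grouped into rounds of at most $k$. Each round has coherent inputs and ends with an arbitrary joint measurement of its outputs. All choices may depend on the classical record and on randomness. We write $N_k\ge N_{\rm cl}$ for the least total number of uses.

Throughout, $0<\epsilon\le1/12$ and $0<\delta\le1/3$. Unless stated otherwise, we assume

$$
\beta_0\ge1,\qquad R\ge100\sqrt n\,\beta_0 .\tag{3}
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants in all our results.

### B. The Filtered Deconvolution Estimator

Put $\omega=2\beta$, $\omega_0=2\beta_0$ and $\chi(\omega)=\lambda(\omega/2)$. Let $g_v$ be the centered Gaussian density with covariance $vI$, and let $g=g_1$. We write wave functions in terms of the eigenvalue $z$ of $\hat p$. The vacuum is then $\sqrt g$, and

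$$
A_\phi(\omega):=\langle\phi|e^{i\omega\cdot\hat x}|\phi\rangle=\int\overline{\phi(m+\omega)}\,\phi(m-\omega)\,dm .
$$

Any functions $\phi_y$ with $\sum_y|\phi_y|^2\le g$ define Kraus operators $(\phi_y/\sqrt g)(\hat p)$, which we complete with a discarded outcome. We send in vacuum, apply this filter to the output, and measure $\hat x$. The filter commutes with $U_x$, so the reading is $Y=X+Q$ with $(y,Q)$ independent of $X$. Hence

$$
\Pr(y)=\|\phi_y\|^2,\qquad\mathbb E[e^{i\omega\cdot Y}\mid y]=\chi(\omega)\,\frac{A_{\phi_y}(\omega)}{\|\phi_y\|^2}.\tag{4}
$$

Dividing by the known visibility $A_{\phi_y}/\|\phi_y\|^2$ gives an unbiased estimator of $\chi$. Under the correspondence between random displacements and incoherent imaging [9], this is the idea of pupil division [10,11]. The pairing of opposite momentum tails is the mechanism of Ref. [8]. What remains is to find filters that are optimal for a whole band.

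## III. RESULTS

### Result 1: A Single Mode

**Theorem 1.** *For $n=1$,*

$$
N_{\rm cl}\asymp N_1\asymp\frac{\beta_0\,e^{2\beta_0^2}}{\epsilon^2}\,\ln\frac{R}{\beta_0\delta}.\tag{5}
$$

*The upper bound is attained by vacuum probes and one single-copy measurement that does not depend on $\beta_0,R,\epsilon$ or $\delta$. Without assumption (3), for every $R>0$ and $\beta_0>\pi/R$,*

$$
N_{\rm cl}\gtrsim\frac{\ln(1/\delta)}{\epsilon^2}\Big(\beta_0-\frac\pi R\Big)e^{2(\beta_0-\pi/R)^2}.\tag{6}
$$

The proofs are in Secs. S2 and S4.1 of the Supplementary Material. The receiver measures $\hat p^2$ to constant resolution, leaves the sign of $\hat p$ unresolved, and then performs homodyne detection.

Equation (5) diverges as $R\to\infty$, so uniform reconstruction is impossible without a restriction on $p$. If success is instead required separately at each $\beta$, the same proofs give $N\asymp\beta_0e^{2\beta_0^2}\epsilon^{-2}\ln(1/\delta)$ for unrestricted $p$.

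**Corollary 1.** *For any fixed $R,\epsilon,\delta$ and $n=1$, $\ln N_{\rm cl}=2\beta_0^2+O(\beta_0)$. Squeezed vacuum of variance $a<1/2$ with homodyne detection therefore outperforms every classical-probe protocol exponentially.*

The first statement follows from Eq. (6) and from Eq. (5) at width $\max(R,100\beta_0)$. For the second, the homodyne estimator of Ref. [7], applied on a frequency grid, costs $e^{4a\beta_0^2}$ up to a logarithmic factor.

At the width $R=1/2$ used in Ref. [7], the corollary raises the exponent of Eq. (1) from $0.553\beta_0^2$ to $2\beta_0^2$. The squeezing that certifies an advantage in worst-case reconstruction at this width falls from 8.6 dB to just over 3 dB.

### Result 2: Many Modes with Limited Memory

Let $u=4\beta_0^2/n$, and define

$$
t=\begin{cases}\tfrac12\big(1+u+\sqrt{u^2+6u+1}\big),&u\le\frac32,\\[3pt]\tfrac12\big(2+u+\sqrt{u^2+4}\big),&u\ge\frac32,\end{cases}
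\qquad
G(r)=\begin{cases}(1-r)^2,&0\le r\le\frac12,\\[3pt]\dfrac{1-r}{4r},&\frac12\le r<1,\end{cases}
$$

$$
E(u)=\tfrac12\big[t-1-\ln t-\ln G(u/t)\big].\tag{7}
$$

Also put $K=n+\beta_0^2$ and $L=n\ln(R\beta_0/\epsilon)$.

**Theorem 2.** *For all $n,k\ge1$,*

$$
\frac{\ln(1/\delta)}{k^4K^{3/2}}\;\frac{e^{nE(u)}}{\epsilon^2}\;\lesssim\;N_k\;\le\;N_1\;\lesssim\;K^4\big[L+\ln(1/\delta)\big]\,\frac{e^{nE(u)}}{\epsilon^2}.
$$

The proofs are in Secs. S3 and S4.2. The single-frequency exponent is $nu/2$ and the homodyne exponent is $nu$. Appendix B shows that

$$
u/2<E(u)<u\quad\text{for all }u>0,
$$

with $E(u)\sim u$ as $u\to0$ and $E(u)=u/2+\ln2+o(1)$ as $u\to\infty$.

The two branches correspond to different receivers. Up to $u=3/2$, a rotationally invariant momentum filter attains the optimal rate. Above this value, our receiver also measures the axis of the momentum weakly, while keeping its sign coherent.

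### Result 3: Many Modes with Arbitrary Measurements

**Theorem 3.** *For all $n\ge1$,*

$$
n\ln\frac{R}{\sqrt n\,\beta_0}+\ln\frac1\delta\;\lesssim\;\frac{\epsilon^2N_{\rm cl}}{\beta_0e^{2\beta_0^2}}\;\lesssim\;L\Big[L+\ln\frac1\delta\Big].
$$

The lower bound is proved in Sec. S2. The upper bound, in Sec. S4.3, is an application of dimension-free shadow tomography [12,13].

**Corollary 2.** *Fix $u,\epsilon,\delta$, and let $R$ satisfy (3) and grow polynomially in $n$. If $k=e^{o(n)}$, then $N_k/N_{\rm cl}=e^{n[E(u)-u/2]+o(n)}$.*

Memory thus gives an exponential advantage, but only when exponentially many outputs are measured together. At $u=3/2$, the costs are approximately $e^{1.5n}$ for the homodyne estimator, $e^{1.144n}$ for the best $k$-copy receiver, and $e^{0.75n}$ for the best collective receiver.

All three theorems also hold when coherent states are replaced by displaced pure squeezed states of a fixed $\hat x$-variance $a$. Conjugation by the squeezing unitary maps that problem to the present one with $(\beta_0,R)$ replaced by $(\sqrt a\,\beta_0,R/\sqrt a)$, including in the hypotheses.

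## IV. CONCLUSION & DISCUSSION

For wide distributions, we have determined the classical-probe cost of the reconstruction task of Ref. [7] up to a universal constant. For every fixed width, we have determined its leading exponent. In one mode, a single fixed receiver is as good as any adaptive or collective strategy, up to that constant.

In many modes, the measurements suited to different frequencies conflict, at an exponential price given by Eq. (7). This mechanism differs from that of Ref. [3], whose lower bound relies on noncommuting displacements.

Several questions remain open. These include the subleading terms for $R\ll\beta_0$, the polynomial factors in Theorems 2 and 3, and the rate when $k$ grows exponentially. Our receivers use ideal non-Gaussian filters, and we have not analyzed their implementation.

## References

1. H.-Y. Huang et al., Science **376**, 1182 (2022).
2. S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.
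3. C. Oh et al., Phys. Rev. Lett. **133**, 230604 (2024).
4. Z.-H. Liu et al., Science **389**, 1332 (2025).
5. J. Cotler, D. L. Danielson and I. Kannan, arXiv:2602.17591.
6. I. Kannan et al., arXiv:2608.13521.
7. A. A. Baiju et al., *Quantum advantage in learning single mode bosonic channels*, arXiv:2609.30374.
8. A. Polloreno and G. Smith, *The quantum limit for learning a Fourier component of random displacements*, arXiv:2612.29297.
9. M. Tsang, Phys. Rev. A **107**, 012611 (2023).
10. J. Becker et al., *Better than a lens*, arXiv:1811.08267.
11. L. Gong et al., *Passive imaging with quantum advantage*, arXiv:2605.05961.
12. F. G. Jeronimo, Q. Huang and L. Liu, arXiv:2608.06345.
13. S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, arXiv:2610.06781.
14. M. M. Wilde, M. Berta, C. Hirche and E. Kaur, Lett. Math. Phys. **110**, 2277 (2020).
15. W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. **280**, 643 (2015); arXiv:1306.2410.
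16. M. Ohya and D. Petz, *Quantum Entropy and Its Use* (Springer, 1993).
17. L. Gao and C. Rouzé, Arch. Ration. Mech. Anal. **245**, 183 (2022).

---

# Supplementary Material

## S1. Notation and Preliminary Facts

**Hypotheses.** Following Refs. [3,7], we modulate an even density $p_0\in\mathcal P_R$:

$$
p_\nu(x)=p_0(x)\,[1+2\eta\sin(\nu\cdot x)],\qquad\eta=3\epsilon\le\tfrac14 .
$$

By parity, $p_\nu$ is a probability density in $\mathcal P_R$. Its characteristic function is

$$
\chi_\nu(\omega)=\chi_0(\omega)+i\eta\chi_0(\omega-\nu)-i\eta\chi_0(\omega+\nu).\tag{S1}
$$

We write $P_\nu$ for the law of the protocol's record under $p_\nu$. We write $\mathcal G_\nu$ for the event that its output is $\epsilon$-accurate for $p_\nu$ on the band.

**Frequency net.** On $\mathcal P_R$, $|\chi(\omega)-\chi(\omega')|\le R|\omega-\omega'|$. It therefore suffices to achieve error $\epsilon/2$ on an $\epsilon/(2R)$-net of the ball $|\omega|\le\omega_0$. There is such a net with at most $(1+4R\omega_0/\epsilon)^n=e^{O(L)}$ points.

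**Volumes.** By Stirling's formula, a ball of radius $\sqrt{nv}$ in $\mathbb R^n$ has volume $\asymp n^{-1/2}(2\pi ev)^{n/2}$.

**Parameters.** Put $s=t-u$. The quadratic equations defining $t$ give

$$
\begin{aligned}
u\le\tfrac32:&\quad 1<t\le3,\quad \tfrac2s=1+\tfrac1t,\quad\tfrac{2u}s=t-1,\quad u\le s;\\
u\ge\tfrac32:&\quad t\ge3,\quad\tfrac1s+\tfrac1t=1,\quad\tfrac us=t-2,\quad u\ge s.
\end{aligned}\tag{S2}
$$

In both cases $1<s\le3/2$, so $nt\le4K$.

## S2. Information-Theoretic Lower Bound for Arbitrary Measurements

The proof has three steps. We first reveal extra information that turns the null channel into an exact pinching. This yields a chain rule for the relative entropy, in the spirit of amortized channel divergences [14]. We then evaluate its increment on the vacuum. Band-limited envelopes were also used in Ref. [8], there to bound a Fisher information.

Let $b=\pi/R$, and consider the normalized momentum wave function

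$$
h(z)=\prod_{i=1}^nb^{-1/2}\cos\Big(\frac{\pi z_i}{2b}\Big)\mathbf 1_{|z_i|\le b}.
$$

Take $p_0$ to be its position density. The coordinates are independent and even, with variance $4\|\partial_ih\|^2=R^2$. Moreover, $\chi_0=A_h$ vanishes at every nonzero point of $b\mathbb Z^n$. For nonzero $\nu\in b\mathbb Z^n$, the only nonzero lattice values of $\chi_\nu$ are therefore

$$
\chi_\nu(0)=1,\qquad\chi_\nu(\pm\nu)=\pm i\eta .\tag{S3}
$$

**Lemma 1.** *Let $\nu\in b\mathbb Z^n$ and suppose that $v:=|\nu|-b\sqrt n>0$. Every classical-probe protocol with $N$ uses satisfies*

$$
D(P_\nu\|P_0)\le13N\eta^2e^{-v^2/2}/v.
$$

*Proof.* **(i) A flagged channel.** For $\kappa\in[0,2b)^n$, let $l,l'$ range over $\kappa+2b\mathbb Z^n$. Let $\Pi_l$ project onto momenta in $l+[-b,b)^n$. Define

$$
M_\kappa=\sum_lh(\hat p-l),\qquad\mathcal S^\kappa_\nu(\rho)=\sum_{l,l'}\chi_\nu\Big(\frac{l'-l}2\Big)\Pi_l\rho\Pi_{l'} .
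$$

The terms of $M_\kappa$ have disjoint supports, so $\int M_\kappa^2\,d\kappa=I$. The map $\mathcal S_\nu^\kappa$ is a channel, being the $p_\nu$-mixture of the unitaries $\sum_le^{-ix\cdot l/2}\Pi_l$.

Let $\tilde\Lambda_\nu$ output the classical flag $\kappa$ together with $\mathcal S^\kappa_\nu(M_\kappa\rho M_\kappa)$. After the flag is discarded, this channel multiplies the kernel $\rho(z,z')$ by

$$
\sum_{j\in b\mathbb Z^n}\chi_\nu(j)\int_{\mathbb R^n} h(z-l)h(z'-l-2j)\,dl
=\sum_{j}\chi_\nu(j)\,\chi_0\Big(\frac{z'-z}2-j\Big)=\chi_\nu\Big(\frac{z'-z}2\Big),
$$

by Eqs. (S1) and (S3). This is exactly the action of the displacement channel $\Lambda_\nu$. The same holds for $\nu=0$.

**(ii) Chain rule.** The map $\mathcal S_0^\kappa$ is the pinching by the $\Pi_l$, and $\mathcal S_0^\kappa\mathcal S^\kappa_\nu=\mathcal S_0^\kappa$. Let $\rho$ and $\sigma$ be the probe–memory states entering a use under $p_\nu$ and $p_0$. Data processing and Eq. (A1) give

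$$
\begin{aligned}
D(\Lambda_\nu\rho\|\Lambda_0\sigma)&\le D(\tilde\Lambda_\nu\rho\|\tilde\Lambda_0\sigma)\\
&=D(\tilde\Lambda_\nu\rho\|\tilde\Lambda_0\rho)+D(\tilde\Lambda_0\rho\|\tilde\Lambda_0\sigma)\\
&\le D(\tilde\Lambda_\nu\rho\|\tilde\Lambda_0\rho)+D(\rho\|\sigma).
\end{aligned}
$$

Let $d$ be the value of $D(\tilde\Lambda_\nu\rho\|\tilde\Lambda_0\rho)$ on the vacuum. Displacing the input only displaces the output and shifts the flag, so every coherent state gives the same value. By joint convexity, every state of the form (2) gives at most $d$. The operations between uses cannot increase relative entropy. Hence $D(P_\nu\|P_0)\le Nd$.

**(iii) The vacuum increment.** The vectors $\Pi_lM_\kappa|0\rangle$ are orthogonal, with squared norms $w(l)$, where $w=g*h^2$. In the corresponding orthonormal basis, the null output is $\operatorname{diag}w(l)$. The alternative adds entries of modulus $\eta\sqrt{w(l)w(l')}$ at $l'-l=\pm2\nu$. Applying Eq. (A2) and integrating over $\kappa$ gives

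$$
d\le2\eta^2\int H\big(w(m+\nu),w(m-\nu)\big)\,dm,\qquad H(a,a')=\frac{aa'\ln(a/a')}{a-a'} .
$$

We have $H(a,a')\le4a^{3/4}a'^{1/4}$. Indeed, with $r=a'/a$, the ratio $H/a=r\ln r/(r-1)$ is at most $\sqrt r$ for $r\le1$ and at most $1+\ln r$ for $r\ge1$.

The integrand is even in $m$. We restrict to $m\cdot\nu\ge0$ and apply Hölder's inequality in the directions orthogonal to $\nu$. This gives

$$
d\le16\eta^2\int_0^\infty\bar w(|\nu|+y)^{3/4}\,\bar w(|\nu|-y)^{1/4}\,dy,
$$

where $\bar w$ is the marginal of $w$ along $\nu$. This marginal is a standard Gaussian convolved with a law supported in $[-b\sqrt n,b\sqrt n]$. Therefore

$$
\bar w(|\nu|\pm y)\le(2\pi)^{-1/2}e^{-(v\pm y)_+^2/2}\le(2\pi)^{-1/2}e^{-v^2/2\mp vy}.
$$

The integral is at most $2(2\pi)^{-1/2}e^{-v^2/2}/v$, which proves the lemma. $\square$

**Proof of the lower bounds in Theorems 1 and 3.** Take $M$ nonzero lattice points in $|\nu|\le\omega_0$. By Eq. (S3) and $\eta>2\epsilon$, their events $\mathcal G_\nu$ are disjoint from each other and from $\mathcal G_0$. One of them thus has $P_0(\mathcal G_\nu)\le\delta/M$, while $P_\nu(\mathcal G_\nu)\ge1-\delta$. If all the points have $|\nu|-b\sqrt n\ge v_0>0$, Lemma 1 and Eq. (A3) give

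$$
N\gtrsim\epsilon^{-2}\,v_0e^{v_0^2/2}\ln(M/\delta).\tag{S4}
$$

For Eq. (6), take $M=1$ and the largest lattice point not exceeding $\omega_0$. We may then set $v_0=\omega_0-2b$.

Under assumption (3), put $\varrho=R/(\sqrt n\beta_0)\ge100$. The shell $\omega_0-1/\omega_0\le|\nu|\le\omega_0$ contains a ball of diameter $1/\omega_0$, and hence an axis-parallel cube of side $1/(\omega_0\sqrt n)$. It therefore contains

$$
M\ge\lfloor\varrho/2\pi\rfloor^n\ge\varrho^{n/2}
$$

lattice points. Since $b\sqrt n\le1/\omega_0$, we may set $v_0=\omega_0-2/\omega_0$. Then $v_0\ge\beta_0$ and $v_0^2/2\ge2\beta_0^2-2$. Equation (S4) gives the lower bound of Theorem 3, and that of Eq. (5) when $n=1$. $\square$

## S3. Information-Theoretic Lower Bound for $k$-Copy Measurements

We now take $p_0=g_{R^2}$ and average over the hidden frequency, as in Refs. [2,3]. The main step is a sharp limit on how many frequencies one measurement can serve. It uses the following result.

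**Gaussian Hölder inequality** (Ref. [15], Theorem 1(i)). *Let $(Z_1,\dots,Z_m)$ be centered, jointly Gaussian vectors with covariance blocks $\Sigma_{ij}$. If $\Sigma\le\operatorname{diag}(q_1\Sigma_{11},\dots,q_m\Sigma_{mm})$, then all nonnegative measurable $f_i$ satisfy*

$$
\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^{q_i}\big)^{1/q_i}.
$$

Let $X\sim p_0$, and let $y$ be the outcome of any measurement on $U_X|0\rangle$. Define

$$
F(\nu)=\mathbb E\big|\mathbb E[e^{i\nu\cdot X}\mid y]\big|^2,\qquad V=1+R^{-2}.
$$

A bar denotes the uniform average over the shell $\omega_0^2-1\le|\nu|^2\le\omega_0^2$.

**Lemma 2.** *For every measurement:*

*(a) $F(\nu)\le e^{-|\nu|^2/(2V)}$, in any number of modes and without assumption (3).*

*(b) $\overline F\lesssim K^{3/2}e^{-nE(u)}$.*

*Proof.* By martingale convergence along increasing finite partitions, it suffices to treat finitely many outcomes. Refining a measurement can only increase $F$. We may therefore assume countably many rank-one effects $|e_y\rangle\langle e_y|$.

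Let $\phi_y$ be the vector with position wave function $\sqrt{p_0(x)}\,\langle e_y|U_x|0\rangle$. Bayes' rule gives

$$
F(\nu)=\sum_y|A_{\phi_y}(\nu)|^2/\|\phi_y\|^2 .
$$

The operator $\sum_y|\phi_y\rangle\langle\phi_y|$ has position kernel $\sqrt{p_0(x)p_0(x')}\,e^{-|x-x'|^2/8}$. Its trace against $U_x$ is $e^{-V|x|^2/8}$, so its momentum density is

$$
\sum_y|\phi_y(z)|^2=g_V(z).\tag{S5}
$$

(a) Using $|A_\phi|\le\|\phi\|^2$ and the Cauchy–Schwarz inequality,

$$
F(\nu)\le\sum_y|A_{\phi_y}(\nu)|\le\int\sqrt{g_V(m+\nu)g_V(m-\nu)}\,dm=e^{-|\nu|^2/(2V)} .
$$

(b) Put $v=\min(u,s)$ and $\theta=1/s-1/(s+v)$. Equation (S2) gives $1-2\theta=1/t$ in both regimes.

Draw $m,m'\sim g_s$ and $\nu\sim g_v$ independently. Each of the four vectors $m\pm\nu$, $m'\pm\nu$ has covariance $(s+v)I$. Their joint covariance has eigenvalues $2s,2s,4v,0$, each repeated $n$ times. These are at most $2(s+v)$ because $v\le s$. The Gaussian Hölder inequality thus applies with every $q_i=2$.

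Take all four functions equal to $f(z)=|\phi(z)|e^{|z|^2/(4s)}$. Since

$$
\mathbb E_m\,f(m+\nu)f(m-\nu)\ge(2\pi s)^{-n/2}e^{|\nu|^2/(2s)}|A_\phi(\nu)|,
$$

we obtain

$$
\begin{aligned}
\int g_v(\nu)e^{|\nu|^2/s}|A_\phi(\nu)|^2d\nu
&\le\Big(\frac s{s+v}\Big)^n\Big(\int|\phi|^2e^{\theta|z|^2/2}dz\Big)^2\\
&\le\Big(\frac s{s+v}\Big)^n\|\phi\|^2\int|\phi|^2e^{\theta|z|^2}dz .
\end{aligned}
$$

Set $\phi=\phi_y$, divide by $\|\phi_y\|^2$, and sum using Eq. (S5):

$$
\int g_v(\nu)e^{|\nu|^2/s}F(\nu)\,d\nu\le\Big(\frac s{s+v}\Big)^n(1-2\theta V)^{-n/2}\le2\Big(\frac s{s+v}\Big)^nt^{n/2}.
$$

The last step uses $1-2\theta V\ge t^{-1}(1-t/R^2)$ and $nt/R^2\le10^{-3}$.

On the shell, the weight $g_ve^{|\nu|^2/s}$ is at least $e^{-1}(2\pi v)^{-n/2}e^{nu/s-nu/(2v)}$. The shell fills a fraction at least $1/(2\omega_0^2)$ of the ball of radius $\omega_0=\sqrt{nu}$. Hence

$$
\overline F\lesssim\sqrt n\,\beta_0^2\left[\frac v{eu}\,e^{u/v-2u/s}\,\frac{ts^2}{(s+v)^2}\right]^{n/2}.
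$$

By Eq. (S2), the bracket equals $te^{1-t}(s/t)^2$ when $v=u$, and $te^{1-t}s/(4u)$ when $v=s$. In both cases it equals $te^{1-t}G(u/t)=e^{-2E(u)}$. $\square$

**Proof of the lower bound in Theorem 2.** Put $\Gamma=4k\eta e^{-\omega_0^2/4}$. If $\Gamma>1$, then $k^4>e^{nu}>e^{nE(u)}$, and the claim follows from the lower bound of Theorem 3. Assume therefore that $\Gamma\le1$.

Fix the past record and consider a round of $k$ uses. The input displacements can be absorbed into the measurement, so we take vacuum inputs. The likelihood ratio of the outcome $y$ is

$$
\mathcal L_\nu(y)=\sum_{S\subseteq\{1,\dots,k\}}(2\eta)^{|S|}\;\mathbb E_0\Big[\prod_{i\in S}\sin(\nu\cdot X_i)\,\Big|\,y\Big].
$$

Once the displacements outside $S$ are averaged over $p_0$, the outcome $y$ comes from a measurement on the outputs in $S$. This measurement does not depend on $\nu$.

For $S=\{i\}$, the conditional expectation has $L^2(P_0)$ norm at most $\sqrt{F_i(\nu)}$, where $F_i$ obeys Lemma 2(b). For larger $S$, expand the product into $2^{|S|}$ exponentials with coefficients of modulus $2^{-|S|}$. Lemma 2(a) in $n|S|$ modes bounds the norm by $e^{-|S||\nu|^2/(4V)}$. On the shell $|\nu|^2/V\ge\omega_0^2-2$, so this is at most $(2e^{-\omega_0^2/4})^{|S|}$. Therefore

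$$
\|\mathcal L_\nu-1\|_2\le2\eta\sum_i\sqrt{F_i(\nu)}+\sum_{j\ge2}\frac{\Gamma^j}{j!}\le2\eta\sum_i\sqrt{F_i(\nu)}+\Gamma^2 .
$$

Squaring, averaging over the shell and using $E(u)<u$ gives

$$
\overline{\|\mathcal L_\nu-1\|_2^2}\lesssim\epsilon^2k^4K^{3/2}e^{-nE(u)} .
$$

Since $2\eta\le1/2$, we have $\mathcal L_\nu\ge2^{-k}$. For $r\ge2^{-k}$,

$$
-\ln r\le1-r+3k(1-r)^2,
$$

as one checks separately for $r\ge1/2$ and $r<1/2$. The shell average of the round's relative entropy $\mathbb E_0[-\ln\mathcal L_\nu]$ is thus $\lesssim\epsilon^2k^5K^{3/2}e^{-nE(u)}$. A round of size $k'\le k$ obeys the same bound with $k'^5\le k'k^4$ in place of $k^5$.

In the chain rule for $D(P_0\|P_\nu)$, the past is distributed according to $P_0$, which does not depend on $\nu$. We may therefore average round by round, obtaining

$$
\overline{D(P_0\|P_\nu)}\lesssim N\epsilon^2k^4K^{3/2}e^{-nE(u)} .
$$

On the shell, $|\chi_\nu(\nu)-\chi_0(\nu)|=\eta(1-e^{-2R^2|\nu|^2})>2\epsilon$. Thus $P_0(\mathcal G_0)\ge1-\delta$ and $P_\nu(\mathcal G_0)\le\delta$. Equation (A3) gives $D(P_0\|P_\nu)\ge\frac1{30}\ln(1/\delta)$ for every such $\nu$, and the bound follows. $\square$

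## S4. Achievable Sample Complexity

### S4.1 One receiver for all single-mode frequencies

Let $T(y)=(1-|y|)_+$, and define

$$
\phi_j(z)=\frac{e^{-j/4}}{\sqrt{70}}\;T\big(\sqrt j\,(|z|-\sqrt j)\big),\qquad j=1,2,\dots
$$

On the support of $\phi_j$ we have $j-2\le z^2\le j+3$. Hence $\phi_j^2\le g/6$, and each $z$ lies in at most six supports. These functions therefore form a valid filter. Direct integration gives

$$
q_j:=\|\phi_j\|^2=\frac{2e^{-j/2}}{105\sqrt j},\qquad\mathbb E[Q^2\mid j]=\frac{4\|\phi_j'\|^2}{\|\phi_j\|^2}=12j .
$$

**Visibility.** Assign to outcome $j$ the window $I_j=[\sqrt j,\sqrt{j+1}]$. For $\omega\in I_j$ and $|m|\le1/(4\sqrt j)$, both triangular factors in $\phi_j(m+\omega)\phi_j(m-\omega)$ are at least $1/4$. Thus $A_{\phi_j}(\omega)/q_j\ge3/128$.

Enlarge $I_1$ to $[0,\sqrt2]$, on which $A_{\phi_1}$ is continuous and positive. The visibility is then bounded below by a universal constant on every window. The windows with $j\le J=\lfloor\omega_0^2\rfloor$ cover $[0,\omega_0]$.

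On $I_j$ we estimate $\chi$ from the readings with outcome $j$, using Eq. (4). Negative frequencies follow by conjugation. For any one $|\omega|\le\omega_0$ and any $p$, the Hoeffding and Chernoff bounds already give error $\epsilon$ with probability $1-\delta$ from

$$
O\big(\beta_0e^{2\beta_0^2}\epsilon^{-2}\ln(1/\delta)\big)\tag{S6}
$$

uses.

**Uniformity.** For $j\le J$, assumption (3) gives $\mathbb E[Y^2\mid j]\le4R^2$. Let $Z(\omega)$ be the error of the empirical characteristic function of $M$ such readings. Then $\mathbb E|Z|\le M^{-1/2}$ and $\mathbb E|Z'|\le2RM^{-1/2}$. On any interval of length $1/R$, it follows that $\mathbb E\sup|Z|\le3M^{-1/2}$.

Changing one reading changes this supremum by at most $2/M$. McDiarmid's inequality gives

$$
\Pr\big[\sup|Z|>3M^{-1/2}+r\big]\le e^{-Mr^2/2}.
$$

At most $3R/\sqrt j$ such intervals cover $I_j$. Put $i=J-j$ and $\delta_j=2^{-i-2}\delta$. For a large enough universal $C$, the estimate is $\epsilon$-accurate throughout $I_j$ with probability $1-\delta_j$ once we have

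$$
M_j=\Big\lceil C\epsilon^{-2}\ln\frac{3R}{\sqrt j\,\delta_j}\Big\rceil\lesssim(1+i)\,\epsilon^{-2}\ln\frac R{\beta_0\delta}
$$

readings. Here we used $J/j\le1+i$ and $\sqrt J\ge\beta_0$.

If $Nq_j\ge2M_j$, the Chernoff bound shows that fewer than $M_j$ readings occur with probability at most $e^{-M_j/4}\le\delta_j$. Since $q_j\ge e^{i/2}q_J$ and $1/q_J\lesssim\beta_0e^{2\beta_0^2}$, a value of $N$ of the order in Eq. (5) meets all these conditions. The total failure probability is at most $2\sum_j\delta_j\le\delta$. This completes the proof of Theorem 1. $\square$

### S4.2 Single-copy reconstruction in many modes

For each $|\omega|\le\omega_0$ we construct an unbiased estimator $W$ of $\chi(\omega)$, equal to zero on discarded outcomes. Put $r=|\omega|^2/(nt)\le u/t$.

**Flat filter.** Let $B$ be the centered ball of radius $\sqrt{nt}$, and let $\gamma=(2\pi)^{-n/2}e^{-nt/2}$ be the minimum of $g$ on $B$. The filter $\phi=\sqrt\gamma\,\mathbf 1_B$ succeeds with probability

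$$
q=\gamma|B|\asymp n^{-1/2}(te^{1-t})^{n/2}.
$$

Its overlap is $A_\phi(\omega)=\gamma|\Omega|$, where $\Omega=\{m:m\pm\omega\in B\}$. Every $m\in\Omega$ has $|m|^2\le nt(1-r)$.

The convex set $\Omega$ contains a double cone with axis along $\omega$. Its base has radius $\sqrt{nt(1-r)}$, and each half has height $\sqrt{nt}(1-\sqrt r)\ge\sqrt{nt}(1-r)/2$. The volume of the unit $n$-ball is at most twice that of the unit $(n-1)$-ball, so

$$
|\Omega|\ge|B|(1-r)^{(n+1)/2}/(2n).
$$

The estimator $W=e^{i\omega\cdot Y}/(\gamma|\Omega|)$ therefore satisfies

$$
\mathbb E|W|^2=\frac q{\gamma^2|\Omega|^2}\le\frac{4n^2}{q(1-r)^{n+1}} .\tag{S7}
$$

**Weak measurement of the axis.** Suppose that $r>1/2$. Choose $0<\xi\le2r-1$ and set $\tau=t(1-\xi)/\xi$. For $y\in\mathbb R^n$, define

$$
\phi_y(z)=\sqrt\gamma\,\mathbf 1_B(z)\Big[\frac{g_\tau(y-z)+g_\tau(y+z)}2\Big]^{1/2}.
$$

Then $\int\phi_y^2\,dy=\gamma\mathbf 1_B\le g$, so this is a valid filter. Keeping the first Gaussian at $z=m+\omega$ and the second at $z=m-\omega$ gives

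$$
A_{\phi_y}(\omega)\ge\frac\gamma2\,g_\tau(y-\omega)\int_\Omega e^{-|m|^2/(2\tau)}dm\ge\frac{\gamma|\Omega|}2\,g_\tau(y-\omega)\,e^{-nt(1-r)/(2\tau)} .
$$

From $\mathbf 1_B\le(2\pi et)^{n/2}g_t$ we also obtain $\|\phi_y\|^2\lesssim\sqrt n\,q\,g_{t+\tau}(y)$.

Use the weight $\ell(y)=g_\tau(y-\omega)/g_{t+\tau}(y)$ and the estimator

$$
W=\frac{\ell(y)\,e^{i\omega\cdot Y}}{\int\ell(y')A_{\phi_{y'}}(\omega)\,dy'} ,
$$

which is unbiased by Eq. (4). A Gaussian integration gives

$$
\int\frac{g_\tau(y-\omega)^2}{g_{t+\tau}(y)}\,dy=(1-\xi^2)^{-n/2}e^{nr\xi/(1+\xi)} .
$$

Combining these estimates,

$$
\mathbb E|W|^2\lesssim\frac{\sqrt n\,q}{\gamma^2|\Omega|^2}\,(1-\xi^2)^{n/2}\exp\Big[n\xi\Big(\frac{1-r}{1-\xi}-\frac r{1+\xi}\Big)\Big].\tag{S8}
$$

The exponential is at most one because $\xi\le2r-1$.

**Covering the band.** Use the settings $\xi_j=1-(1+1/n)^{-j}$ for $j\ge0$, where $\xi_0=0$ denotes the flat filter. For $r\le1/2$, take $j=0$. For $r>1/2$, take the largest $j$ with $\xi_j\le2r-1$. In the latter case,

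$$
1-\xi_j^2\le(1+1/n)\,4r(1-r).
$$

Since $1-r\ge s/t\ge1/t$, only $O(nt)$ settings are needed. None depends on the direction of $\omega$. As $G$ is decreasing, Eqs. (S7) and (S8) give

$$
\mathbb E|W|^2\lesssim\frac{n^3}{1-r}\big[te^{1-t}G(r)\big]^{-n/2}\le n^3t\,e^{nE(u)}
$$

throughout the band.

Run each setting $O\big(n^3t\,e^{nE(u)}\epsilon^{-2}[L+\ln(1/\delta)]\big)$ times. Apply the median of means to the real and imaginary parts of $W$. By a union bound, this achieves error $\epsilon/2$ at all net points with probability $1-\delta$. Since $n^4t^2\lesssim K^4$, this completes the proof of Theorem 2. $\square$

### S4.3 Collective reconstruction in many modes

We use the following result (Ref. [13], Theorem 1.1; see also Ref. [12]). *The expectations of $m$ operators $0\le O_i\le I$ in a finite-dimensional state can all be estimated within $\epsilon'$, with probability $1-\delta$, from $O(\epsilon'^{-2}\ln m\,\ln(m/\delta))$ copies, independently of the dimension.*

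Fix a nonzero net point $\omega$. With vacuum input, the output mode along $\omega$ is a vacuum displaced by $X\cdot\omega/|\omega|$. By Eq. (S6), a measurement on a block of $O(\beta_0e^{2\beta_0^2}\epsilon^{-2})$ outputs estimates $\chi(\omega)$ within $\epsilon/8$ with probability $0.9$.

For each threshold $\vartheta\in(\epsilon/8)\mathbb Z\cap[-2,2]$, consider the effect that the real part of this estimate exceeds $\vartheta$. Its expectation is at least $0.9$ if $\vartheta<\operatorname{Re}\chi(\omega)-\epsilon/8$. It is at most $0.1$ if $\vartheta\ge\operatorname{Re}\chi(\omega)+\epsilon/8$. Define analogous effects for the imaginary part. Over the whole net there are $e^{O(L)}$ effects.

Each output has mean photon number at most $nR^2/4$. A sufficiently high photon cutoff therefore changes a block by less than $0.1$ in trace distance, uniformly over $\mathcal P_R$. Apply the quoted result to the truncated blocks with $\epsilon'=0.1$. It uses $O(L[L+\ln(1/\delta)])$ blocks and determines every expectation within $0.2$.

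The largest threshold whose estimated expectation exceeds $1/2$ is then within $\epsilon/4$ of the corresponding part of $\chi(\omega)$. The error on the net is below $\epsilon/2$, which completes the proof of Theorem 3. $\square$

## Appendix A: Relative Entropy and Hypothesis Testing

If $\mathcal E$ is a pinching, possibly controlled by a classical variable, and $\mathcal E\sigma=\sigma$, then

$$
D(\rho\|\sigma)=D(\rho\|\mathcal E\rho)+D(\mathcal E\rho\|\sigma).\tag{A1}
$$

This is the conditional expectation property of relative entropy, which also holds in infinite dimensions (Ref. [16], Chap. 5).

Next, let $\sigma=\operatorname{diag}(\sigma_l)>0$ be trace class. Let $\Delta$ have zero diagonal, with $\sigma+\Delta\ge0$. Then

$$
D(\sigma+\Delta\|\sigma)\le\sum_{l,l'}|\Delta_{ll'}|^2\,\frac{\ln\sigma_l-\ln\sigma_{l'}}{\sigma_l-\sigma_{l'}},\tag{A2}
$$

where the quotient is extended by continuity. This bound is known [17], and we recall its proof.

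In finite dimensions, $f(y)=D(\sigma+y\Delta\|\sigma)$ satisfies $f(0)=f'(0)=0$ and

$$
f''(y)=\int_0^\infty\operatorname{Tr}\big[\big(\Delta(\sigma+y\Delta+r)^{-1}\big)^2\big]\,dr .
$$

Since $\sigma+y\Delta\ge(1-y)\sigma$, we have $f''(y)\le f''(0)/(1-y)$. Thus $f(1)=\int_0^1(1-y)f''(y)\,dy\le f''(0)$, and $f''(0)$ is the right side of Eq. (A2). The infinite case follows by taking finite principal submatrices and using lower semicontinuity.

Finally, suppose that an event has probability at least $1-\delta$ under $P$ and at most $\delta/M$ under $P'$, where $M\ge1$ and $\delta\le1/3$. Data processing gives

$$
D(P\|P')\ge\tfrac23\ln(M/\delta)-\ln2\ge\tfrac1{30}\ln(M/\delta).\tag{A3}
$$

## Appendix B: Properties of the Exponent

Written out, Eq. (7) reads

$$
2E=\begin{cases}t-1+\ln t-2\ln(t-u),&u\le\frac32,\\[2pt] t-1-\ln t-\ln(t-u)+\ln4u,&u\ge\frac32.\end{cases}
$$

By Eq. (S2), the partial derivative in $t$ vanishes on each branch. Hence

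$$
E'(u)=\begin{cases}1/s,&u\le\frac32,\\[2pt]\frac12(1/s+1/u),&u\ge\frac32.\end{cases}
$$

On the first branch, $2/3\le E'<1$. On the second, $1=1/s+1/t<1/s+1/u<2$. Thus $1/2<E'<1$ everywhere, and $E(0)=0$ gives $u/2<E(u)<u$.

As $u\to0$, we have $s\to1$, so $E(u)\sim u$. As $u\to\infty$, we have $s\to1$ and $t/u\to1$, so $E(u)-u/2\to\ln2$. At $u=3/2$, both $E$ and $E'$ are continuous, while $E''$ jumps from $-4/63$ to $-8/45$.
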